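# Model-Based Policy Gradients for POMDPs at a Rate Independent of the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a model of a partially observable Markov decision process (POMDP) is available, the gradient of a controller's average reward can be computed without simulation. The GAMP algorithm of Aberdeen and Baxter does so with error $O(n_u\tau e^{-N/\tau})$ after $N$ matrix-vector products, where $n_u$ is the number of actions and $\tau$ is the mixing time. Modern Laplacian solvers reduce the cost to a power of $\log\tau$, but $\log\tau$ can be proportional to the number of states. We remove the dependence on $\tau$ altogether. For a model with $m$ transitions, a deterministic algorithm achieves error $O(e^{-N/\kappa})$, with $\kappa=m^{o(1)}$, for the arithmetic cost of $N$ products. Randomisation makes $\kappa$ polylogarithmic.

**Keywords:** POMDPs, Policy Gradient, Mixing Time, Directed Laplacians

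## 1. Introduction

An agent that sees only part of its world can compensate by carrying a finite state controller (FSC). The controller can be trained by gradient ascent on its average reward. If the world is known, each step of training is a problem in sparse linear algebra.

Aberdeen and Baxter (2002) solve this problem by truncating a matrix series after $N$ terms. Their Theorem 3 bounds the error of the resulting algorithm, GAMP, by

$$BRn_u\tau\,\frac{\exp(-\lfloor N/\tau\rfloor)}{1-\exp(-1)},\tag{1}$$

where $B$ and $R$ bound the controller's derivatives and the rewards. The bound takes the stationary distribution as given. They suggest that the factor $n_u\tau$ might be removable.

The $\tau$ in the exponent is more costly than that factor. It can be exponential in the number of states, and it can grow without bound as a controller becomes deterministic. We give a new algorithm, Tree-GAMP, that removes $n_u$ and both occurrences of $\tau$. It also computes the stationary distribution within the same budget.

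Section 2 fixes the setting. Section 3 gives the algorithm and the main theorem. Section 4 describes the solver at its centre, and Section 5 its initialisation. Proofs are in Appendix A.

## 2. POMDPs with Finite State Controllers

### 2.1 Definition

In world state $s$ and internal state $g$, the agent observes $y$, moves to internal state $h$ and takes action $u$. The pair $(s,g)$ is a Markov chain with transition probabilities

$$\sum_{y,u}\nu(y|s)\,\omega(h|\phi,g,y)\,\mu(u|\theta,h,y)\,q(s'|s,u).$$

From now on $i,j$ denote such pairs. The transition matrix $P=(p_{ij})$ has $n$ rows and $m\ge n$ nonzero entries.

### 2.2 Mathematical Preliminaries

**Assumption 1** *$P$ has a unique stationary distribution $\pi$.*

**Assumption 2** *The rewards satisfy $|r_i|\le R$.*

**Assumption 3** *For each parameter $k$, $|\partial_k\mu|\le B\mu$ and $|\partial_k\omega|\le B\omega$. Hence $|\partial_kp_{ij}|\le Bp_{ij}$.*

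The chain may be periodic. The average reward is $\eta=\pi r$, and we put

$$\bar R=\sum_i\pi_i|r_i-\eta|\le R.$$

As in the analysis of GAMP, arithmetic is exact. We count additions, subtractions, multiplications, divisions and comparisons. We use the following published result.

**Theorem 1 (Cohen et al., 2016, 2017, 2018; Kyng et al., 2022)** *Let $Q\ge0$ have row sums at most $1-\alpha$. Let its size $s$ be its dimension plus its number of nonzero entries. For $A=I-Q$ or its transpose, a vector $y$ with $\|b-Ay\|_2\le\varepsilon\|b\|_2$ can be found in $s\,\Xi(s)\log^{O(1)}(s/(\alpha\varepsilon))$ operations. Here $\Xi(s)=s^{o(1)}$ for a deterministic algorithm, and $\Xi=1$ for a randomised one.*

See also Ahmadinejad et al. (2019, Theorem 2). By checking the residual and repeating, the randomised solver becomes always correct, with this expected cost.

A substochastic $Q$ has *lifetime* at most $T$ if $G=(I-Q)^{-1}$ exists and has row sums at most $T$. Replacing $Q$ by $(1-\alpha)Q$ changes $G$ by at most $\alpha T^2$ in the $\infty$-norm. So $Gb$ and $b^\top G$ can be found to within $\varepsilon\|b\|_\infty$ per entry in $s\,\Xi(s)\log^{O(1)}(sT/\varepsilon)$ operations. We call this a *solve*. We take $\Xi$ nondecreasing and write $\tilde O(s)$ for $O(s\,\Xi(3m)\log^{O(1)}m)$.

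## 3. Model Based Policy-Gradient Without Mixing

### 3.1 The Gradient as a Sum over Transitions

Let $x$ solve $(I-P)x=r-\eta\mathbf 1$. The standard formula is $\nabla\eta=\pi(\nabla P)x$ (Baxter and Bartlett, 2001). Call $(i,j)$ an *edge* if $i\ne j$ and $p_{ij}>0$. The rows of $\nabla P$ sum to zero, so

$$\partial_k\eta=\sum_{\text{edges}}\frac{\partial_kp_{ij}}{p_{ij}}\,c_{ij},\qquad c_{ij}=\pi_ip_{ij}(x_j-x_i).\tag{2}$$

Only the recurrent class contributes, and it can be found in linear time. We therefore assume that $P$ is irreducible and $n\ge2$.

The weights $f_{ij}=\pi_ip_{ij}$ form a *circulation*: inflow equals outflow at every state. Its Laplacian is $L=\operatorname{diag}(\pi)(I-P)$, so that $(Lx)_i=\sum_jf_{ij}(x_i-x_j)$.

### 3.2 The Tree-GAMP Algorithm

Fix

$$\xi=\frac1{16m^4},\qquad K=640m^{11},\qquad \zeta=\frac1{288m^7K}.$$

Section 5 supplies a probability vector $\hat\pi$ with $|\hat\pi_i-\pi_i|\le\zeta\pi_i$. Give each edge the weight $\hat f_{ij}=\hat\pi_ip_{ij}$, take a maximum-weight spanning tree ignoring directions, and root it. For a tree edge $e$, let $\lambda_e$ be its weight and $\chi_e$ the indicator of the states below it. Define

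$$M(e,e')=\chi_e^\top L\chi_{e'}/\lambda_{e'}.$$

This matrix involves the unknown $\pi$ and is never formed. Even so, the routine Sweep of Section 4 approximately solves systems in $M$ and $M^\top$.

**Algorithm 1: Tree-GAMP**

1. Compute $\hat\pi$ and the tree. Set $\tilde\pi=\hat\pi$ and $\hat x=0$.
2. Repeat $\lceil\log_2(2m/\epsilon)\rceil$ times:
   - (a) Set $\beta_e=\tilde\pi(I-P)\chi_e/\lambda_e$, $z=\mathrm{Sweep}(M^\top,\beta)$ and $\hat u=\sum_ez_e\chi_e$. Subtract $\hat\pi_i(\hat u_i-\hat\pi\hat u)$ from each $\tilde\pi_i$.
   - (b) Set $g=r+P\hat x-\hat x$, $\hat b_i=\hat\pi_i(g_i-\hat\pi g)$, $\beta_e=\chi_e^\top\hat b$ and $z=\mathrm{Sweep}(M,\beta)$. Add $\sum_ez_e\chi_e/\lambda_e$ to $\hat x$.
3. Set $\hat c_{ij}=\tilde\pi_ip_{ij}(\hat x_j-\hat x_i)$. Substitute $\hat c$ in (2) to obtain $\widehat{\nabla\eta}$.

Like GAMP, the algorithm first builds $P$ and finishes with one pass over the entries of $\nabla P$. We leave these shared steps out of the count. GAMP's $N$ products then cost $\Theta(mN)$ operations.

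### 3.3 Convergence of Tree-GAMP

**Theorem 2** *Under Assumptions 1–3, for $0<\epsilon\le1/2$, Tree-GAMP uses $\tilde O(m)\log(1/\epsilon)$ operations and achieves $\|\hat c-c\|_1\le\epsilon\bar R$.*

*Consequently there is a $\kappa=m^{o(1)}$, depending only on $m$, such that for every $N\ge\kappa$ a deterministic algorithm using at most $mN$ operations achieves*

$$\boxed{\;\|\nabla\eta-\widehat{\nabla\eta}\|_\infty\le B\bar R\,\exp(-\lfloor N/\kappa\rfloor).\;}$$

*With the randomised solver, $\kappa=\log^{O(1)}m$. The error bound still holds with certainty, and $mN$ bounds the expected cost.*

Since $\bar R=\|Lx\|_1\le\|c\|_1$, the vector $c$ is found to relative error $\epsilon$ even when it is exponentially small. This covers problems in which rewards are very rare. For chains with $\tau<\kappa$, bound (1) keeps the better exponent.

### 3.4 A Slowly Mixing Problem

Consider a corridor with states $-d,\dots,d$, where $d\ge3$, and rewards $r_i=\operatorname{sign}(i)$. Away from $0$ the agent moves outward with probability $2/3$ and inward with probability $1/3$. An outward move at either end leaves it in place. At $0$ it moves right with probability $\mu=1/(1+e^{-\theta})$, and left otherwise.

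Detailed balance gives $\pi_0=1/(3\cdot2^d-2)$ and $\eta=(2\mu-1)(1-\pi_0)$. At $\theta=0$ the gradient is $(1-\pi_0)/2$, while GAMP's estimate is at most $(N+1)\pi_0/2$. Its error is therefore at least $1/4$ for all $N\le2^d$. No reanalysis of GAMP itself could give Theorem 2.

In this example $x_{\pm1}-x_0=\pm3(2^d-1)$, but $x_{\pm d}-x_{\pm(d-1)}=\pm3$. However $x$ is normalised, one end has exponentially large values with a difference of 3. Knowing $x$ to inverse-polynomial relative error in every entry is thus not enough to recover $c$.

### 3.5 Related Work

The best general bound we know of comes from applying the solvers of Theorem 1 to $\pi$ and $x$. It is $m\,\Xi(m)\log^{O(1)}(n\tau/\epsilon)$. When $\tau=2^{\Omega(n)}$, as in the corridor, this is no better than the $O(mn)$ cost of exact Krylov methods. The Eulerian solver of Cohen et al. (2018) has no condition-number factor. However, it needs $\pi$ as input, and its error is relative to the energy norm of $x$, which is exponentially large in the corridor.

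Entrywise accuracy has been studied for nonnegative solutions. Grassmann et al. (1985) and O'Cinneide (1993) obtain $\pi$ in cubic time. Ghadiri and Yang (2025) solve directed systems in $mn^{1+o(1)}$ time, up to logarithms of the condition number. Farfan et al. (2025) give a randomised almost-linear algorithm for symmetric systems. The last two papers count bit operations, a stricter measure than ours. Their guarantees do not control the signed differences in (2).

## 4. Solving Across Time Scales

The weights $f_{ij}$ can span arbitrarily many orders of magnitude. The next two bounds do not depend on that span.

**Lemma 3** *For any circulation $f$, parallel edges allowed, and any vector $x$, every edge satisfies $2f_{ij}|x_i-x_j|\le\|Lx\|_1$.*

**Lemma 4** *Let $\gamma(e,e')=\min(1,\lambda_e/\lambda_{e'})$. Every principal submatrix $M_{UU}$ is invertible, and*

$$|M(e,e')|\le2m\,\gamma(e,e'),\qquad |M_{UU}^{-1}(e,e')|\le2\gamma(e,e').$$

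Thus a correction at one scale barely affects the equations at much lighter scales. Sweep makes one pass through overlapping windows of scales, from light to heavy for $M$ and from heavy to light for $M^\top$. Each window has polynomial condition number.

**Theorem 5** *Given $\hat\pi$, a vector $\beta$ and $A\in\{M,M^\top\}$, Sweep finds $z$ with $\|\beta-Az\|_\infty\le\xi\|\beta\|_\infty$ in $\tilde O(m)$ operations.*

### 4.1 Related Work

Maximum spanning trees were introduced as preconditioners by Vaidya. Cohen et al. (2017) reduce the condition number of Eulerian systems by separating scales, with error in the energy norm. Sweep is a multiplicative Schwarz method in the same spirit. It controls the two other norms that the gradient needs: the $\ell_1$ residual for $x$ and the largest relative error for $\pi$.

## 5. Deterministic Initialisation

It remains to find $\hat\pi$. We first treat chains that terminate reasonably soon. In Lemmas 6 and 7, $Q$ is substochastic on a set $V$ of at most $m$ states, has size at most $2m$, and has lifetime at most $T$ with $\log T\le\log^{O(1)}m$. Put $G=(I-Q)^{-1}$. Let $w(U)$ be $|U|$ plus the number of nonzero entries in the rows indexed by $U$.

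To *execute* a set $U$ is to run the walk until it is outside $U$ or has terminated.

**Lemma 6** *In $\tilde O(w(V))$ operations one can find a list of sets $V_1,V_2,\dots$ covering $V$, called bags, such that:*

1. *$\sum_aw(V_a)=O(w(V)\log m)$;*
2. *$G(i,j)\ge g_0$ whenever $i,j$ share a bag, where $g_0$ is known and $\log(1/g_0)\le\log^{O(1)}m$;*
3. *from any state, the walk survives the execution of all the bags in order with probability at most $1/4$.*

**Lemma 7** *Let $b\ge0$ be a row vector, $z=bG$ and $m^{-O(1)}\le\delta<1$. In $\tilde O(w(V))$ operations one can find $y$ with $(1-\delta)z\le y\le z$.*

A general chain is reduced to this case by repeatedly merging states among which it lingers.

**Lemma 8** *A probability vector $\hat\pi$ with $|\hat\pi_i-\pi_i|\le\zeta\pi_i$ for all $i$ can be found in $\tilde O(m)$ operations.*

Outside their solves, none of the constructions in this paper uses randomness.

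### 5.1 Related Work

Lemma 7 follows the threshold decay method of Ghadiri and Yang (2025) and the covers of Farfan et al. (2025), with residuals pushed as in Andersen et al. (2006). Ordered covers for directed shortest paths come from Bernstein et al. (2022) and, in deterministic overlapping form, Haeupler et al. (2025). Splitting around a pivot goes back to Fleischer et al. (2000).

Here distances are visible only through solves. In the analogous oracle setting, Ashvinkumar et al. (2023) use random sampling. We replace sampling by a reweighting rule related to Sinkhorn scaling and to proportional allocation (Agrawal et al., 2018). The merging step is aggregation in the sense of Koury et al. (1984), arranged in phases as in Lovász's (1985) algorithm for branchings.

## 6. Future Work

We have not analysed rounding, and we make no claim about bit complexity. Our constants are chosen for ease of proof, and the algorithm has not been implemented. A deterministic nearly-linear solver in Theorem 1 would make $\kappa$ polylogarithmic without randomisation.

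## 7. Conclusion

Given a model, slow mixing does not make the policy gradient expensive. In place of (1) we obtain the bound $B\bar R\exp(-\lfloor N/\kappa\rfloor)$, where $\kappa$ depends only on the size of the model.

## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 2

Write $\operatorname{osc}u=\max_iu_i-\min_iu_i$. By Lemma 4, $M$ and $M^\top$ have $\infty$-norm at most $2m^2$, and their inverses have $\infty$-norm at most $2m$.

*Step 2(a).* Put $u_i=\tilde\pi_i/\pi_i$ and write $u=\sum_ez^*_e\chi_e+\text{const}$. Then $|z^*_e|\le\operatorname{osc}u$. Since $u^\top L=\tilde\pi(I-P)$, we have $\beta=M^\top z^*$. Theorem 5 gives

$$\operatorname{osc}(u-\hat u)\le m\|z-z^*\|_\infty\le m\cdot2m\cdot\xi\cdot2m^2\operatorname{osc}u=\tfrac14\operatorname{osc}u .$$

So $v=\hat u-(\hat\pi\hat u)\mathbf 1$ satisfies $\|v\|_\infty\le\frac54\operatorname{osc}u$. The updated ratios are $u_i-(\hat\pi_i/\pi_i)v_i$. Their oscillation is at most $(\frac14+\frac52\zeta)\operatorname{osc}u\le\frac12\operatorname{osc}u$.

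The update preserves $\sum_i\tilde\pi_i=1$, so $\pi u=1$ throughout. After $k$ rounds, therefore, $|\tilde\pi_i/\pi_i-1|\le2^{-k}$.

*Step 2(b).* Let $b=L(x-\hat x)$, so that $b_i=\pi_i(g_i-\eta)$ and $\pi g=\eta$. Initially $\|b\|_1=\bar R$. We have

$$\hat b_i-b_i=(\hat\pi_i-\pi_i)(g_i-\eta)-\hat\pi_i\sum_j(\hat\pi_j-\pi_j)(g_j-\eta),$$

and hence $\|\hat b-b\|_1\le2\zeta\|b\|_1$.

Let $y$ be the increment to $\hat x$. The vector $\hat b-Ly$ sums to zero and has subtree sums $\beta-Mz$. It is therefore the combination, with these coefficients, of the vectors $\mathbf e_{\rm child}-\mathbf e_{\rm parent}$ over tree edges. Its $\ell_1$ norm is at most $2m\xi\|\hat b\|_1\le\frac14\|\hat b\|_1$. Thus $\|b-Ly\|_1\le\frac12\|b\|_1$.

*Step 3.* After $k$ rounds, $\|L(x-\hat x)\|_1\le2^{-k}\bar R$ and $\|L\hat x\|_1\le2\bar R$. Applying Lemma 3 to both vectors gives

$$|\hat c_{ij}-c_{ij}|\le2^{-k}f_{ij}|\hat x_j-\hat x_i|+2^{-k-1}\bar R\le2^{1-k}\bar R.$$

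Summing over edges gives $\|\hat c-c\|_1\le\epsilon\bar R$. By (2), the gradient error is at most $\epsilon B\bar R$.

Initialisation and each round cost $\tilde O(m)$, by Lemma 8 and Theorem 5. For $\epsilon=e^{-t}$ with $t\ge1$ there are $O(t\log m)$ rounds. The total cost is thus at most $m\kappa t$, with $\kappa=O(\Xi(3m)\log^{O(1)}m)$. Take $t=\lfloor N/\kappa\rfloor$. ∎

### A.2 Proofs of Lemmas 3 and 4

**Lemma 3.** Fix an edge $(a,b)$ with $x_a\ne x_b$, and let $F(t)=|t-x_a|$. Choose subgradients $s(t)\in[-1,1]$ of $F$ with $s(x_a)=-\operatorname{sign}(x_b-x_a)$. Because $f$ is a circulation, $\sum f_{ij}(F(x_j)-F(x_i))=0$. Hence

$$\|Lx\|_1\ge\sum_is(x_i)(Lx)_i=\sum_{\text{edges}}f_{ij}\big[F(x_j)-F(x_i)-s(x_i)(x_j-x_i)\big].$$

Each term is nonnegative by convexity. The term of $(a,b)$ equals $2f_{ab}|x_b-x_a|$. ∎

**Lemma 4.** Note that $\hat f/2\le f\le2\hat f$. Let $H(e,e')=\chi_e^\top L\chi_{e'}$. By maximality of the tree, every edge crossing the cut of $e'$ has $\hat f\le\lambda_{e'}$. So $|H(e,e')|\le\|L\chi_{e'}\|_1\le2m\lambda_{e'}$. The matrix $L^\top$ is the Laplacian of the reversed circulation, so also $|H(e,e')|\le2m\lambda_e$. This proves the first bound.

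Now contract the tree edges outside $U$. The result is a strongly connected circulation with spanning tree $U$, and its Laplacian $\bar L$ maps onto the zero-sum vectors. Fix $e'\in U$, and solve $\bar Lv=\mathbf e_{\rm child}-\mathbf e_{\rm parent}$ for the two ends of $e'$. Write $v=\sum_{e\in U}z_e\chi_e+\text{const}$. Then $H_{UU}z=\mathbf e_{e'}$. As $e'$ was arbitrary, $H_{UU}$ is invertible.

Lemma 3 gives $|z_e|\le2/\lambda_e$. Since $v$ is harmonic away from the ends of $e'$, its maximum and minimum are attained at those ends. So also $|z_e|\le|z_{e'}|\le2/\lambda_{e'}$. Finally, $M_{UU}^{-1}(e,e')=\lambda_ez_e$. ∎

### A.3 Proof of Theorem 5

Scale so that $\|\beta\|_\infty=1$. If $A=M$, order the tree edges by increasing weight. If $A=M^\top$, use decreasing weight and exchange the arguments of $\gamma$. In both cases Lemma 4 holds for $A$, and $\gamma(e,e')\gamma(e',e'')\le\gamma(e,e'')$.

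Divide the list greedily into maximal runs $C_1,C_2,\dots$, each with weights within a factor 2 of its first weight. Let $U_\ell$ consist of $C_\ell$ and all earlier edges within a factor $K$ of that first weight.

**The sweep.** Start from $z=0$. At stage $\ell$, with $U=U_\ell$:

1. Find $\rho$ within $1/K$ of $\beta-Az$ on $C_\ell$, and extend it by zero to $U$.
2. Find $y$, supported on $U$, within $1/K$ of $A_{UU}^{-1}\rho$. Add $y$ to $z$.

Both errors are in the maximum norm.

**Accuracy.** We show that after stage $\ell$ the residual on $D_\ell=C_1\cup\dots\cup C_\ell$ is at most $\ell\xi/m$. There are at most $m$ stages, so this suffices.

Assume the claim for $\ell-1$. The vector $z$ is supported on $D_{\ell-1}$, where $|Az|\le2$. Lemma 4 gives $\|z\|_\infty\le4m$. Hence $\|\rho\|_\infty\le2+8m^3\le9m^3$ and $\|y\|_\infty\le19m^4$.

Consider the exact correction $A_{UU}^{-1}\rho$. It leaves a residual of at most $1/K$ on $C_\ell$ and does not change the residual on $U\setminus C_\ell$. For $e\in D_\ell\setminus U$ and $e''\in C_\ell$ we have $\gamma(e,e'')\le1/K$. So the residual at $e$ changes by at most

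$$\sum_{e'\in U}\sum_{e''\in C_\ell}2m\gamma(e,e')\cdot2\gamma(e',e'')\cdot9m^3\le36m^6/K.$$

The error in $y$ adds at most $2m^2/K$. Together these terms are at most $40m^6/K=\xi/m$, which proves the claim.

**Windows.** Let $\lambda_-$ and $\lambda_+$ be the extreme weights in $U_\ell$, so $\lambda_+\le2K\lambda_-$. Let $W_\ell$ be the set of all edges with $\zeta\lambda_-\le\hat f\le\lambda_+$. Put

$$\hat L_\ell=\sum_{(i,j)\in W_\ell}\hat f_{ij}\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top.$$

The first weights of successive runs differ by more than a factor 2, so each edge lies in $O(\log m)$ windows. It is therefore enough to implement stage $\ell$ in $\tilde O(|W_\ell|)$ operations.

An edge crossing the cut of $e\in U_\ell$ has $\hat f\le\lambda_e$. If it lies in $W_\ell$ then $|f-\hat f|\le2\zeta\lambda_e$, and otherwise $f\le2\zeta\lambda_e$. Thus

$$\|(L-\hat L_\ell)\chi_e\|_1\le2m\zeta\lambda_e\qquad(e\in U_\ell).\tag{3}$$

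Number the states in depth-first order, so that each $\chi_e$ indicates an interval. Contract the tree edges outside $U_\ell$. The resulting block of a state is determined by the innermost interval of $U_\ell$ containing it, if any. Sorting finds these blocks for all endpoints of $W_\ell$.

**Step 1.** For $A=M$, maintain a vector on the states, adding $\hat L_\ell\sum_ey_e\chi_e/\lambda_e$ to it after each stage. Each update has at most $|W_\ell|$ nonzero entries. By (3), its interval sums give $Mz$ to within $38m^7\zeta\le1/K$.

For $A=M^\top$, maintain $u=\sum_ez_e\chi_e$ under interval additions, noting that $\|u\|_\infty\le4m^2$. Read $u$ at the endpoints of $W_\ell$, and compute $u^\top\hat L_\ell\chi_e/\lambda_e$ for $e\in C_\ell$ by interval sums. By (3), the error is at most $8m^3\zeta\le1/K$.

A balanced binary tree supports each of these updates and queries in $O(\log m)$ operations.

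**Step 2.** Form $\hat A$ from $A_{UU}$ by replacing $L$ with $\hat L_\ell$. By (3), $\|\hat A-A_{UU}\|_\infty\le2m^2\zeta$. Hence $\|\hat A^{-1}\|_\infty\le4m$ and

$$\|(\hat A^{-1}-A_{UU}^{-1})\rho\|_\infty\le16m^4\zeta\cdot9m^3=1/(2K).$$

It remains to apply $\hat A^{-1}$ to accuracy $1/(2K)$.

Let $\bar L$ be the contraction of $\hat L_\ell$ with the root block's row and column deleted. Let $X$ have columns $\chi_e$, $e\in U$, on the remaining blocks. Its inverse takes differences across tree edges and is sparse. Up to transposition, $\hat A=X^\top\bar LX\operatorname{diag}(\lambda)^{-1}$.

Write $\bar L=m\lambda_+(I-Q)$, where $Q$ is substochastic and has size $O(|W_\ell|)$. The bounds on $\hat A^{-1}$ and $\lambda_+/\lambda_-$ show that $Q$ has lifetime $m^{O(1)}$. One solve to accuracy $m^{-O(1)}$ completes the step. ∎

### A.4 Proof of Lemma 6

Set

$$c_0=2^{-10},\quad J=\lceil c_0^{-1}\ln m\rceil+1,\quad\sigma=\frac1{192Jm^2T},\quad\Theta=\sigma^{J+2}.$$

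We recursively build a list for a nonempty set $U\subseteq V$. Let $u=|U|$ and $G_U=(I-Q_{UU})^{-1}$. The entries of $G_U$ increase with $U$. The ratio $G_U(i,j)/G_U(j,j)$ is the probability of reaching $j$ from $i$ inside $U$. So both *kernels* $\Gamma\in\{G_U,G_U^\top\}$ satisfy

$$\Gamma(i,j)\Gamma(j,k)\le T\,\Gamma(i,k).\tag{4}$$

For $S\subseteq U$ put $\psi_S(j)=\sum_{s\in S}\Gamma(s,j)$ and $N_t(S)=\{j\in U:\psi_S(j)\ge t\}$. Every threshold $t$ below has $0\le\log(1/t)\le\log^{O(1)}m$.

#### A.4.1 Cutting

A *split* of $U$ is an ordered pair $(X,Y)$ with union $U$ such that $G_U(i,j)\le4\sigma T$ for all $i\in U\setminus X$ and $j\in U\setminus Y$.

To *cut at* $(S,t)$, compute $\hat\psi$ within $\Theta t$ of $\psi_S$. For $1\le\ell\le J$ consider

$$\mathrm{Far}=\{\hat\psi<\sigma^\ell t\},\qquad\mathrm{Near}=\{\hat\psi>\sigma^{\ell+1}t\}.$$

The $J$ overlaps are disjoint, so we can choose $\ell$ with $w(\mathrm{Far}\cap\mathrm{Near})\le w(U)/J$. We also have

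$$\mathrm{Far}\cap N_t(S)=\emptyset,\qquad\mathrm{Near}\subseteq N_{\Theta t}(S).$$

If $i\notin\mathrm{Far}$ and $j\notin\mathrm{Near}$, then (4) gives $\Gamma(i,j)\le T\psi_S(j)/\psi_S(i)\le4\sigma T$. So $(\mathrm{Far},\mathrm{Near})$ is a split when $\Gamma=G_U$, and $(\mathrm{Near},\mathrm{Far})$ is a split when $\Gamma=G_U^\top$.

#### A.4.2 Reweighting

**Claim.** *Given a kernel, a threshold $t$ and a nonempty $Z\subseteq U$, in $\tilde O(w(U))$ operations we can find $Z^0\subseteq Z$ such that:*

- *(a) $|N_t(Z^0)|\le u/2$;*
- *(b) every $S\subseteq Z\setminus Z^0$ with $|S|\ge|Z|/8$ has $|N_{c_0t}(S)|\ge c_0u$.*

Start with weights $a_s=1$ on $Z$. Define

$$\Psi(j)=t+\sum_{s\in Z}a_s\Gamma(s,j),\qquad\mathrm{load}(s)=a_s\sum_{j\in U}\frac{\Gamma(s,j)}{\Psi(j)},\qquad h=\frac u{16|Z|}.$$

Since $\Psi\ge t$, two solves estimate all the loads to within $h/2$. Mark each $s$ whose estimate is at least $h$. If the marked estimates total at most $u/8$, stop. Otherwise halve the marked weights and repeat with fresh marks. Let $Z^0$ be the set of states whose weights were never halved.

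In a round that does not stop, the true marked load is at least $u/8-u/32\ge u/16$. So $\sum_j\ln\Psi(j)$ falls by at least $u/32$. As $t\le\Psi\le1+mT$, there are $O(\log(mT/t))$ rounds.

At the end, the total load is at most $u/8+\frac32h|Z|\le u/4$. It equals $\sum_j(1-t/\Psi(j))$, and each $j\in N_t(Z^0)$ contributes at least $1/2$. This proves (a).

A state outside $Z^0$ had load at least $h/2$ just before its last halving. Since $\Psi$ only decreases, its final load is at least $h/4$. For $S$ as in (b), it follows that

$$2c_0u\le\sum_{s\in S}\mathrm{load}(s)\le\sum_j\min(1,\psi_S(j)/t)\le|N_{c_0t}(S)|+c_0u.$$

This proves (b).

#### A.4.3 The recursion

Call $(Z,t)$ *rich* if every $S\subseteq Z$ with $|S|\ge|Z|/4$ has $|N_t(S)|\ge c_0u$ for both kernels. The pair $(U,1)$ is rich, because $S\subseteq N_1(S)$. Start from this pair. While $|Z|>1$, apply the claim to both kernels with threshold $\Theta t$.

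- If some output has $|Z^0|\ge|Z|/4$, cut at $(Z^0,t)$ with that kernel. Richness gives $|\mathrm{Far}|\le(1-c_0)u$, and (a) gives $|\mathrm{Near}|\le u/2$. Recurse on the two sets and return their lists in the order of the split.
- Otherwise choose $\lceil|Z|/2\rceil$ states of $Z$ outside both outputs. By (b), they form a rich pair with threshold $c_0\Theta t$. Continue with this pair.

Suppose we reach $Z=\{v\}$. Cut at $(\{v\},t)$ with $G_U^\top$ to get a split $(X,Y)$, and with $G_U$ to get a split $(X',Y')$. Then $(X\cap X',X\cap Y')$ is a split of $X$. Return the list for $X\cap X'$, the bag $X\cap Y'$, and the list for $Y$, in that order, omitting empty sets.

Both recursive sets lie in Far sets, so each has at most $(1-c_0)u$ states. For $i,j$ in the bag, $G_U(i,v)$ and $G_U(v,j)$ are at least $\Theta t\ge(c_0\Theta)^J$. By (4), property 2 holds with $g_0=(c_0\Theta)^{2J}/T$.

The recursion has at most $J$ levels. Total weight grows by a factor of at most $1+1/J$ per level, so all the recursive sets together weigh at most $3Jw(V)$. This gives property 1 and the operation count. It also shows that there are at most $12Jm$ splits.

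For property 3, let $\varepsilon_U$ be the largest probability that the walk is alive and in $U$ after executing the list for $U$. It is zero when $U$ is itself a bag. A list never carries the walk beyond its first exit from the corresponding set.

Consider a split $(X,Y)$. Suppose both lists bring the walk to their exits and it is still in $U$. Then it has travelled inside $U$ from $U\setminus X$ to $U\setminus Y$. Hence

$$\varepsilon_U\le\varepsilon_X+\varepsilon_Y+4m\sigma T.$$

Summing over splits gives $\varepsilon_V\le48Jm^2\sigma T=1/4$. ∎

### A.5 Proof of Lemma 7

Take the bags of Lemma 6. Put $s=\sum_a|V_a|$ and $h=1/(4s)$. Let $k$ be the least integer with $2^{-k}\le\delta hg_0/(2mT)$, and put $\varepsilon=2^{-k}/(sk)$.

We maintain nonnegative row vectors $y$, $\rho$ (pending mass) and $d$ (discarded mass) with

$$b=y(I-Q)+\rho+d.\tag{5}$$

Initially $\rho=b$ and $y=d=0$. The vector $y$ only increases, so $\|\rho\|_1+\|d\|_1$ never increases.

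**Rounds.** While $\rho\ne0$, set $\varrho=\|\rho\|_1$ and go through the bags in order. Skip a bag $U$ unless some $i\in U$ has $\rho_i\ge h\varrho$. Otherwise *process* it: find $v\ge0$ on $U$ such that

$$d'=\rho_U-v(I-Q_{UU})\ge0,\qquad\|d'\|_1\le\varepsilon\varrho.$$

Add $v$ to $y$ and $d'$ to $d$. Set $\rho_U=0$, and add $vQ_{U,V\setminus U}$ to $\rho$.

To find $v$, use one solve to get $v'$ with $0\le\rho_U-v'(I-Q_{UU})\le\varepsilon\varrho/m$, and take $v=\max(v',0)$. Then $v\le\rho_U+vQ_{UU}$, so $d'\ge0$. Raising $v'$ to $v$ cannot increase the sum of the residual.

At the end of the round in which a bag is processed for the $k$-th time, *retire* its states. Their pending mass, and all pending mass that later arrives at them, is moved to $d$ at once. No bag is therefore processed more than $k$ times.

**Progress.** Let $H_U$ be the substochastic matrix describing the execution of $U$. Since $v\le\rho_UG_U$, processing $U$ leaves pending mass at most $\rho H_U$. Skipping $U$ leaves at most $\rho H_U$ plus a nonnegative vector of mass at most $h\varrho|U|$. By property 3, a round ends with $\|\rho\|_1\le\varrho/4+hs\varrho=\varrho/2$. In particular each round processes a bag, so the procedure terminates.

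**Accuracy.** By (5), $z\ge\rho G$. So whenever a bag is processed, each of its states has $z_j\ge hg_0\varrho$.

There are at most $sk$ processing steps, so the vectors $d'$ contribute at most $2^{-k}z_j/(hg_0)$ to $d_j$. When $j$ retires, the pending mass has halved at least $k$ times since the start of the round that first processed its bag. Retirement thus contributes at most the same amount. Hence $d_j\le\delta z_j/(mT)$.

By (4), $z_iG(i,j)\le Tz_j$. At termination, therefore, $0\le z-y=dG\le\delta z$.

**Cost.** Processing costs $k\sum_a\tilde O(w(V_a))=\tilde O(w(V))$ in total. Skipped bags need not be inspected. Store $\rho$ in a binary tree with sums and maxima. At the start of a round, put the first bag of each state with $\rho_i\ge h\varrho$ in a priority queue. When an update takes a state to this threshold, insert its next bag. Every insertion can be charged to a state or a transition of a processed bag. ∎

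### A.6 Proof of Lemma 8

Put $\delta=\zeta/(24n^2)$. Delete the diagonal of $P$ and renormalise its rows. This multiplies each $\pi_i$ by the known factor $1-p_{ii}$, up to normalisation.

We work in phases. A phase begins with an irreducible chain with zero diagonal, again written $P,\pi$. It has a set $C$ of *terminals*, reached from every state in expected time at most $T$. Initially every state is a terminal and $T=1$. Throughout, $n$ is the original number of states. Suppose $|C|\ge2$.

#### A.6.1 Basins

Let $a_o(j)$ be the probability that $o$ is the first terminal reached from $j$. Label the terminals with distinct strings of $k=\lceil\log_2n\rceil$ bits. With one solve per bit, estimate to within $1/(6n)$ the expected value of that bit at the first terminal reached.

Put a nonterminal $j$ in the *basin* $D_o$ if all its estimates are within $1/(3n)$ of the label of $o$. The basins are disjoint. Writing $\bar D_o=D_o\cup\{o\}$, we have

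$$a_o\ge\tfrac12\ \text{ on }D_o,\qquad a_o\le1-\tfrac1{6n}\ \text{ outside }\bar D_o.\tag{6}$$

The first inequality is a union bound over the bits.

Start the walk at $o$ and stop it when it returns or leaves $\bar D_o$. Let $z_j$ be the expected number of visits to $j\in D_o$, and put $z_o=1$. The probability of leaving is

$$e_o=\sum_{i\in\bar D_o}\ \sum_{j\notin\bar D_o}z_ip_{ij}>0.$$

Lemma 7 gives lower estimates $\hat z,\hat e_o$ within a factor $1-\delta$, with $\hat z_o=1$. The cost over all basins is $\tilde O(m)$.

The ratio $\pi_j/\pi_o$ is the expected number of visits to $j$ in a full excursion from $o$. From $j\in D_o$, the expected number $v$ of visits to $j$ before reaching $o$ satisfies $v\le T+v/2$, by (6). Therefore

$$z_j\le\pi_j/\pi_o\le z_j+2Te_o.$$

Define the *core* $K_o=\{o\}\cup\{j\in D_o:\hat z_j\ge T\hat e_o/\delta\}$. For $j\in K_o$,

$$\hat z_j\le\pi_j/\pi_o\le e^{4\delta}\hat z_j,\qquad a_o(j)\ge1-2\delta.\tag{7}$$

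For the last inequality, take $j\ne o$. The stopped walk reaches $j$ with probability at least $z_j/T$, so $e_o\ge(z_j/T)(1-a_o(j))$. Also $z_j\ge Te_o/(2\delta)$.

#### A.6.2 Merging

Merge each core into its terminal. To do so, add its rows with weights $\hat z_i$, add its columns, and delete the loop. Divide the merged row by its sum $s_o$. Call the new chain $P'$. It is irreducible and has no more transitions than $P$.

*Lift* a measure $\pi'$ on this chain by giving $i\in K_o$ the mass $\hat z_i\pi'_o/s_o$ and leaving other masses unchanged. We measure the error between positive vectors by the oscillation of the logarithm of their ratio. Lifting preserves this distance.

Suppose we had used the weights $\pi_i/\pi_o$. Then the unnormalised merged rates would have as stationary measure the restriction of $\pi$ to the surviving states. The Markov chain tree theorem expresses a stationary measure as sums of products of at most $n-1$ rates (see O'Cinneide, 1993, for this perturbation bound). By (7), using $\hat z$ changes that measure by at most $4\delta(n-1)$. So the lift of the stationary distribution of $P'$ is within $4n\delta$ of $\pi$.

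#### A.6.3 Travel between terminals

In $P'$ the terminals are still reached in expected time at most $T$. We now bound the time from $o$ to a different terminal.

Put $E=D_o\setminus K_o$. Then $z_E=z_{K_o}P_{K_oE}(I-P_{EE})^{-1}$. Both $z_E$ and $e_o$ are thus nonnegative linear functions of $z_{K_o}$. Their counterparts for an excursion in $P'$ are obtained by substituting $\hat z_{K_o}/s_o$.

Summing over excursions, the expected number of visits to $j\in E$ before leaving $E\cup\{o\}$ is at most

$$\frac{z_j}{(1-\delta)e_o}\le\frac{T}{\delta(1-\delta)^2}\le\frac{4T}\delta.$$

Every visit to $o$ except the last is followed by a visit to $E$. So the expected time to leave is at most $9nT/\delta$.

From a state outside $\bar D_o$, the walk follows the old chain until it meets a core. Let $p$ be the probability that this core is $K_o$. By (6) and (7), $p(1-2\delta)\le1-1/(6n)$, so $p\le1-1/(12n)$. The expected time from $o$ to another terminal in $P'$ is therefore at most

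$$12n(9nT/\delta+T)\le T_1:=120n^2T/\delta.$$

#### A.6.4 Removing terminals

Work in $P'$, and write $t_F$ for the hitting time of a set $F$. Put $\gamma=1-1/(2nT_1)$. Consider the $2k$ sets $F\subseteq C$ obtained by fixing one bit of the label.

For each terminal $o$, one of these sets omits $o$ and contains the next different terminal with probability at least $1/k\ge1/n$. For that set,

$$\mathbb E_o\gamma^{t_F}\ge1/n-(1-\gamma)T_1=1/(2n).$$

Estimate these expectations to within $1/(8n)$, using one solve per set. Call $o\notin F$ *removable* for $F$ if its estimate is at least $3/(8n)$. Some $F$ has at least $|C|/(2k)$ removable terminals. Make them nonterminals, leaving a set $C'\supseteq F\ne\emptyset$.

Each removed terminal has $\mathbb E_o\gamma^{t_F}\ge1/(4n)$. So from every state $i$,

$$\mathbb E_i\gamma^{t_{C'}}\ge\frac{\mathbb E_i\gamma^{t_C}}{4n}\ge\frac1{8n}.$$

The left side is the probability of reaching $C'$ within an independent geometric time of mean at most $2nT_1$. Repeating such trials shows that $C'$ is reached in expected time at most $16n^2T_1$. The next phase uses $P'$, $C'$ and this value of $T$.

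#### A.6.5 Completion

Each phase removes at least a fraction $1/(2k)$ of the terminals and multiplies $T$ by $m^{O(1)}$. Hence there are $O(\log^2m)$ phases, and fewer than $n$. Throughout, $\log T=O(\log^3m)$, as Lemma 7 requires. Each phase costs $\tilde O(m)$.

When one terminal $o$ remains, Lemma 7 gives all the ratios $\pi_j/\pi_o$ of the last chain to within a factor $1-\delta$. Lift this vector through the phases and undo the initial rescaling. The total error is at most $4n^2\delta+2\delta\le\zeta/4$. After normalisation, every entry has relative error at most $e^{\zeta/4}-1\le\zeta$. ∎
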